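# On the Complexity of Cutting Planes for Mixed-Integer Signomial Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global solvers relax a signomial program term by term, and each term gives inequalities $u^\beta\le v^\gamma$ with $\|\beta\|_1=\|\gamma\|_1=D$. Intersection cuts combine such an inequality with linear constraints, while outer approximation cuts combine the term with a box. We determine when the valid inequalities of these relaxations can be recognized efficiently, for a fixed number of variables of which some are integer. Call the exponents *tame* if $v$ has at most three entries or $\max\beta+\min\gamma\ge D$. For tame exponents scaled to integers, mixed-integer feasibility over a polytope is decidable in time polynomial in the input length and in $D$, with any number of affine factors. For every other rational choice of exponents, it is NP-complete when the factors are affine functions of two integer variables. The same threshold decides whether polynomially many signomial-free sets always suffice to certify pure-integer infeasibility. For the graph of a term over a box, in contrast, valid inequalities can be recognized in polynomial time for every fixed rational exponent vector.

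**Keywords:** MINLP, signomial programming, intersection cuts, signomial-free sets, fixed dimension

## 1. Introduction

For $\alpha\in\mathbb R^k$ and $x\in\mathbb R^k_{++}$, the product $x^\alpha=\prod_jx_j^{\alpha_j}$ is called a signomial term. A Signomial Program (SP) has a linear objective, bounds on the variables, and constraints that are linear in such terms. Solvers introduce a variable $y=x^\alpha$ for each term and relax $y\ge x^\alpha$ and $y\le x^\alpha$ separately.

Xu, D'Ambrosio, Haddad Vanier and Liberti [1, 2] write either inequality as $u^\beta\le v^\gamma$, with $\beta\in\mathbb R^h_{++}$ and $\gamma\in\mathbb R^l_{++}$. From this form they derive intersection cuts and outer approximation cuts. Neither family uses integrality. We ask whether *all* valid cuts remain accessible when some variables are integer. A term usually involves few variables however large the SP is, so we fix the dimension.

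After appending a constant factor $1$ to one side, we may assume $\|\beta\|_1=\|\gamma\|_1=:D$. We allow the *factors* $u_i,v_j$ to be affine functions of $z\in\mathbb R^n$, and we put

$$\mathcal S:=\{z: u(z)\ge0,\ v(z)\ge0,\ u(z)^\beta\le v(z)^\gamma\},\qquad \mathcal M:=\mathbb Z^{n_0}\times\mathbb R^{n-n_0}.$$

Given rational factors and a rational polytope $\mathcal P$, described by inequalities, the basic problem is to

$$\text{decide whether }\ \mathcal P\cap\mathcal S\cap\mathcal M\ne\emptyset. \tag{1}$$

We assume w.l.o.g. that the factors are non-negative on $\mathcal P$. The encoding length of $\mathcal P,u,v$ is denoted by $L$.

**Definition 1.** *The pair $(\beta,\gamma)$ is* tame *if $l\le3$ or $\max_i\beta_i+\min_j\gamma_j\ge D$. Otherwise it is* wild.

**Theorem 2.**

(i) *Fix $n$. For tame pairs with integer entries, (1) can be solved in time polynomial in $L$ and $D$. The exponents and the numbers $h,l$ are part of the input.*

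(ii) *For every fixed rational wild pair, (1) is NP-complete for $n=n_0=2$, even if one prescribed factor must be the constant $1$.*

Let $\alpha\in\mathbb R^k_{++}$, as in [1]. Then $y\ge x^\alpha$ is always tame, while $y\le x^\alpha$ is wild exactly when

$$k\ge4\quad\text{and}\quad \min_j\alpha_j<\min\{1,\|\alpha\|_1-1\}.$$

Thus $y\le\sqrt{x_1x_2x_3}$ and $y\le x_1x_2x_3x_4$ are tame, but $y\le\sqrt{x_1x_2x_3x_4}$ is wild.

The threshold also appears without any complexity assumption. As in [1], a closed convex set is *signomial-free* if its interior misses $\mathcal S$. A *certificate* for $\mathcal P\cap\mathcal S\cap\mathbb Z^n=\emptyset$ is a family of signomial-free sets whose interiors cover $\mathcal P\cap\mathbb Z^n$.

**Theorem 3.**

(i) *For tame real exponents, every infeasible pure-integer instance has a certificate with at most $C_nL^{2n}$ sets, where $C_n$ depends only on $n$.*

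(ii) *For every rational wild pair, there is an infinite family of infeasible instances with $n=n_0=2$ whose certificates need $2^{\Omega(L)}$ sets.*

For the graph of a term over a box, no threshold occurs.

**Theorem 4.** *Fix $\alpha\in\mathbb Q^n$. Given a rational box $\mathcal B\subset\mathbb R^n_{++}$, one can decide in polynomial time whether a rational linear inequality is valid for $\{(x,x^\alpha):x\in\mathcal B\cap\mathcal M\}$.*

In fixed dimension, exact polynomial algorithms are known for linear [3], convex semialgebraic [4] and concave [5, 6] integer minimization. They are also known for cubic polynomials and homogeneous polynomials of fixed degree over polygons [7]. Indefinite quadratics were settled recently by Ari and Hildebrand [8] and independently by Wei (see [9]). Quartics are NP-hard in the plane [10], and general polynomials admit approximation schemes [10, 11]. To our knowledge, no exact polynomial algorithm was available for saddle-shaped signomial sets of arbitrary degree.

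Our subdivision of $\mathcal P$ comes from [5], our branching from [3], and the use of quadratic congruences [12] from [10]. Covers by parallelepipeds also appear in [8]. The main new ingredient is a description of the local shape of $\mathcal S$ that is uniform in the exponents and in the number of factors. Its constant comes from a compactness argument, and we make no claim of practical efficiency.

We use three standard tools. In the first two, a *formula* is a first-order formula over the reals with integer coefficients and a fixed total number of variables. Running times are polynomial in its length and degree.

- **(T1)** One can decide whether a formula has a solution. If so, one can compute a real algebraic solution of polynomial degree and encoding length [13].
- **(T2)** If a formula defines a convex set, one can find an integer point in it or show that there is none [4].
- **(T3)** There is an integer $\omega=\omega(n)$ such that every compact convex set in $\mathbb R^m$, $1\le m\le n$, without integer points has width at most $\omega$ along some non-zero integer vector (Khinchine's flatness theorem, see [14]).

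## 2. Local Covers

In this section, exponents and factors are real. We show that a small piece of a tame signomial set lies in two parallelepipeds, each of which has a shrunken copy inside the set.

**Definition 5.** *A* tame function *on $\mathbb R^d$ has the form*

$$F(w)=c+\sum_i\beta_i\log(1-a_i\cdot w)-\sum_j\gamma_j\log(1-b_j\cdot w),$$

*with $(\beta,\gamma)$ tame. Its* radius *$\delta(F)$ is the largest Euclidean norm of the $a_i,b_j$. We write $F^{[k]}$ for the part of degree $k$ of its Taylor series at $0$, and*

$$\|F\|:=\max\{|F^{[k]}(w)|:0\le k\le6,\ |w|\le1\}.$$

Tame functions remain tame under multiplication by a positive number, and under affine substitutions that send $0$ into their domain. The first lemma is a sign-counting argument in the manner of Descartes and Laguerre.

**Lemma 6.** *Let $F$ be tame with radius $\delta\le1$. Put $r=3$ if $l\le3$, and $r=2$ otherwise. For $|w|\le1$,*

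$$|F^{[k]}(w)|\le3^k\delta^{k-2r}\|F\|\quad(k>2r),\qquad F^{[2r]}(w)\le31\,\delta\|F\|.$$

*Proof.* Fix $w$, and write $a_i,b_j$ for the numbers $a_i\cdot w$ and $b_j\cdot w$. Define

$$\Phi(t):=\sum_{b_j>t}\gamma_j-\sum_{a_i>t}\beta_i=\sum_{a_i\le t}\beta_i-\sum_{b_j\le t}\gamma_j .$$

This function vanishes outside $[-\delta,\delta]$. For $k\ge1$,

$$F^{[k]}(w)=\frac1k\Big(\sum_j\gamma_jb_j^k-\sum_i\beta_ia_i^k\Big)=\int\Phi(t)\,t^{k-1}dt. \tag{2}$$

We claim that there are nodes $t_1\le\dots\le t_{2r-1}$ in $[-\delta,\delta]$ such that $\Phi$ has the weak signs $+,-,\dots,+,-$ on the successive open intervals they determine.

If $l\le3$, split a weight if necessary so that $l=3$, and let $b_1\le b_2\le b_3$. Then $\Phi\ge0$ to the left of $b_1$, and $\Phi\le0$ to the right of $b_3$. On $(b_1,b_2)$ and $(b_2,b_3)$ it is non-decreasing. The $b_j$, together with one suitable point in each of the two closed gaps, are the five nodes.

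Otherwise, let $a_*$ carry the largest weight $\beta_i$. The other $\beta_i$ sum to at most $\min\gamma$. For $t>a_*$, the first expression for $\Phi$ is therefore non-negative before $\max b_j$ and non-positive after it. For $t<a_*$, the second expression is non-negative before $\min b_j$ and non-positive after it. The nodes are $\min(a_*,\min b_j)$, $a_*$ and $\max(a_*,\max b_j)$. This proves the claim.

Put $\pi_j(t):=\prod_{i\le j}(t-t_i)$. Then $\Phi\pi_{2r-1}\le0$, and (2) gives $|\int\Phi\pi_j|\le2^j\|F\|$ for $j\le 2r-1$. Newton interpolation gives

$$t^{k-1}=\sum_{j=0}^{2r-2}c_j\pi_j(t)+c_{2r-1}(t)\,\pi_{2r-1}(t).$$

Each $c_j$ is a divided difference of order $j$, so $|c_j|\le\binom{k-1}{j}\delta^{k-1-j}$ on $[-\delta,\delta]$. Integrate against $\Phi$, using the constant sign of $\Phi\pi_{2r-1}$ for the last term. For $k>2r$ we obtain

$$|F^{[k]}(w)|\le\sum_j\binom{k-1}{j}2^j\delta^{k-2r}\|F\|\le 3^k\delta^{k-2r}\|F\|.$$

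Finally, $0\ge\int\Phi\pi_{2r-1}\ge F^{[2r]}(w)-((1+\delta)^{2r-1}-1)\|F\|$, which gives the second bound. ∎

In the next lemma, the exponents and the numbers of factors may vary along the sequence.

**Lemma 7.** *Let $F_N\not\equiv0$ be tame functions on $\mathbb R^d$ with $\delta(F_N)\to0$. A subsequence of $F_N/\|F_N\|$ converges, with all derivatives and uniformly on bounded sets, to a polynomial $p$ with $\|p\|=1$. If $p\ge0$ on $\mathbb R^d$, then $p$ has degree at most two, or $p$ is a polynomial of degree four in a single linear form.*

*Proof.* We may assume that $r$ is constant. By Lemma 6, $\|F_N\|>0$ for large $N$, and the normalized Taylor tails beyond degree $2r$ tend to $0$ on bounded sets. So do their derivatives, by Markov's inequality. The remaining coefficients are bounded, so a subsequence converges to some $p$ with $\|p\|=1$, $\deg p\le2r$ and $p^{[2r]}\le0$.

If $p\ge0$, it follows that $\deg p\le2r-2$. Only the case $l\le3$, $\deg p=4$ remains.

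Choose $w_0$ with $p^{[4]}(w_0)>0$. The vectors $w_1$ with $\nabla p^{[4]}(w_0)\cdot w_1=0$ form a complement of $\mathbb Rw_0$. It suffices to show that $p(Xw_0+Yw_1)$ is independent of $Y$ for each such $w_1$.

Using the data of $F_N$, define for $g\in\mathbb R[t,s]$

$$\mu_N(g):=\frac1{\|F_N\|}\Big(\sum_j\gamma_j\,g(b_j\cdot w_0,b_j\cdot w_1)-\sum_i\beta_i\,g(a_i\cdot w_0,a_i\cdot w_1)\Big).$$

By (2) and $\mu_N(1)=0$, these functionals converge pointwise to a functional $\mu$, and

$$p(Xw_0+Yw_1)=p(0)+\sum_{k\ge1}\tfrac1k\,\mu\big((Xt+Ys)^k\big). \tag{3}$$

Write $m_{ij}:=\mu(t^is^j)$. Then $m_{40}>0$, $m_{31}=0$, and $m_{ij}=0$ for $i+j\ge5$.

The quadratic form $\mu(g^2)$ is not positive definite on any space of dimension four. Otherwise $\mu_N(g^2)$ would be too, for large $N$. But such a space contains some $g\neq0$ vanishing at the at most three points of positive weight, and then $\mu_N(g^2)\le0$.

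We use this in the following form. Suppose that

- $g_1,\dots,g_k$ contain only monomials of degree at least three;
- the matrix $(\mu(g_ig'_j))$ is non-singular for some polynomials $g'_1,\dots,g'_k$;
- $\mu(e^2)$ is positive definite on a space $E$, and $\mu(g_ie)=0$ for all $i$ and all $e\in E$.

Then

$$k+\dim E\le3. \tag{4}$$

Indeed, we may assume $\mu(g_ig'_j)=\delta_{ij}$. Since $\mu(g_ig_j)=0$, the polynomials $g'_i+Rg_i$, together with a basis of $E$, have a positive definite Gram matrix for large $R$.

Suppose that $\mu(gs)\ne0$ for some cubic monomial $g$. The matrix pairing $(t^4,t^3,g)$ with $(1,t,s)$ is then triangular and non-singular. With $E=\mathbb Rt^2$, this contradicts (4). Hence $m_{22}=m_{13}=m_{04}=0$.

Now (3) has degree at most three in $Y$. Non-negativity forces $m_{03}=0$. It also forces the coefficient $m_{12}X+m_{02}/2$ of $Y^2$ to be non-negative, so $m_{12}=0$ and $m_{02}\ge0$. Putting $Y=\theta X^2$ and letting $X\to\infty$ gives

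$$m_{40}/4+m_{21}\theta+m_{02}\theta^2/2\ge0\quad\text{for all }\theta,$$

and therefore $m_{21}^2\le m_{40}m_{02}/2$.

If $m_{02}>0$, the form is thus positive definite on $E=\operatorname{span}(t^2,s)$. Pairing $(t^4,t^3)$ with $(1,t)$ contradicts (4) again. So $m_{02}=0$. Then (3) is affine in $Y$ and non-negative, hence independent of $Y$. ∎

Parallelepipeds below may be lower-dimensional.

**Proposition 8.** *For each $n$ there is an integer $N\ge2$ with the following property. Let $(\beta,\gamma)$ be tame, and let $\mathcal Q\subset\mathbb R^n$ be a compact convex set that meets $\mathcal S$. Suppose that each factor is positive on $\mathcal Q$, with maximum at most $1+N^{-2}$ times its minimum. Put*

$$\mathcal Q^+:=\mathcal Q+N(\mathcal Q-\mathcal Q).$$

*Then $\mathcal S\cap\mathcal Q$ is covered by two parallelepipeds $\Pi_0,\Pi_1$ such that $\mathcal S\cap\mathcal Q^+$ contains a translate of each $N^{-1}\Pi_s$.*

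*Proof.* Suppose that every $N$ has a counterexample $(\mathcal S_N,\mathcal Q_N)$. Let $f_N:=\log u^\beta-\log v^\gamma$, formed with its data. Passing to subsequences freely, we construct the parallelepipeds for large $N$.

Let $\mathcal X$ be a compact set of affine dimension $d$. A *frame* of $\mathcal X$ is an affine map $T$ sending $0,e_1,\dots,e_d$ to the vertices of a $d$-simplex of largest volume among those with vertices in $\mathcal X$. Replacing $T(e_i)$ by $T(w)$ multiplies the volume by $|w_i|$. Hence $\mathcal X\subseteq T([-1,1]^d)$.

*Step 1: one parallelepiped suffices, or the set splits in two.* Let $T_N$ be frames of $\mathcal S_N\cap\mathcal Q_N$, with $d$ constant. Then $F_N:=f_N\circ T_N$ is tame, with radius at most $\sqrt d\,N^{-2}$. Moreover, $T_N(w)\in\mathcal Q_N^+$ whenever $\|w\|_1\le N$.

Call a sequence of parallelepipeds $\Pi_N\subset\mathbb R^d$ *good* if, for some fixed $\theta>0$, we have $F_N\le0$ on translates of $\theta\Pi_N$ that stay in a bounded set. In that case $\mathcal S_N\cap\mathcal Q_N^+$ contains a translate of $N^{-1}T_N(\Pi_N)$ for large $N$. So it suffices to cover

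$$\mathcal W_N:=T_N^{-1}(\mathcal S_N\cap\mathcal Q_N)\subseteq[-1,1]^d$$

by at most two good sequences.

If $F_N\equiv0$, the cube $[-1,1]^d$ is good. Otherwise $G_N:=F_N/\|F_N\|\to p$ as in Lemma 7. If $p$ is negative somewhere, the cube is again good. Assume therefore that $p\ge0$.

Since $F_N\le0$ at $0,e_1,\dots,e_d$, these points are zeros of $p$. A non-negative polynomial of degree at most two is convex, so it would vanish on their simplex and hence everywhere. Thus $p$ is a non-negative quartic in one linear form, with two distinct zeros. After scaling the form,

$$p(w)=c\,(\lambda\cdot w)^2(\lambda\cdot w-1)^2,\qquad c>0.$$

We have $p\le o(1)$ on $\mathcal W_N$. So $\mathcal W_N$ splits into two non-empty compact sets $\mathcal W_N^0$ and $\mathcal W_N^1$, with $\lambda\cdot w\to s$ uniformly on $\mathcal W^s_N$.

*Step 2: neither part splits again.* Fix $s\in\{0,1\}$. Let $U_N$ be frames of $\mathcal W_N^s$, of constant dimension $d'$. We show that $U_N([-1,1]^{d'})$ is good.

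We may assume that $U_N$ converges. Its limit maps into $\{\lambda\cdot w=s\}$, so $\sigma_N:=\|G_N\circ U_N\|\to0$. If $\sigma_N=0$, then $G_N\circ U_N\equiv0$ by Lemma 6, and we are done. Otherwise choose $e$ with $\lambda\cdot e=1$, and put

$$H_N(w',t):=G_N\big(U_N(w')+t\sqrt{\sigma_N}\,e\big).$$

These functions are tame, their radii tend to $0$, and $\|H_N\|\ge\sigma_N$. We may assume that $H_N/\|H_N\|\to q$ as in Lemma 7, and that $\sigma_N/\|H_N\|\to\tau\in[0,1]$. Since $\partial_t^2H_N=\sigma_N(2c+o(1))$ on bounded sets,

$$\partial_t^2q\equiv2c\tau,\qquad\|q(\cdot,0)\|=\tau.$$

Suppose that $q\ge0$.

- If $\tau=0$, then $q$ is affine in $t$ and vanishes at $t=0$. So $q\equiv0$, contradicting $\|q\|=1$.
- If $\tau>0$, then $q$ is not a quartic in one linear form, because $\partial_t^2$ of such a quartic is zero or non-constant. So $q$ is convex by Lemma 7. But $q(\cdot,0)$ vanishes at $0,e_1,\dots,e_{d'}$, hence everywhere. This contradicts $\tau>0$.

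Thus $q(w'_0,t_0)<0$ at some point. For a fixed $\theta>0$ and large $N$, the function $F_N$ is then negative on

$$U_N(w'_0+[-\theta,\theta]^{d'})+t_0\sqrt{\sigma_N}\,e.$$

These are bounded translates of $\theta\,U_N([-1,1]^{d'})$, as required. Applying this step to $s=0$ and then to $s=1$ completes the proof. ∎

## 3. Intersection Cuts for Tame Exponents

We fix $n$, take $N$ from Proposition 8, and put $\rho:=1+N^{-2}$. Instances with fewer variables embed in $\mathbb R^n$, so the same $N$ serves for them.

Let $g_1,\dots,g_m$ list the slacks of the inequalities of $\mathcal P$ and the factors, each scaled to have integer coefficients.

**Definition 9.** *A* cell *is a non-empty polytope $\mathcal Q\subseteq\mathcal P$ on which each $g_i$ either vanishes identically, or is positive with maximum at most $\rho$ times its minimum.*

Every cell satisfies $\mathcal Q^+\subseteq\mathcal P$, because $g_i\ge(1-1/N)\min_{\mathcal Q}g_i$ on $\mathcal Q^+$.

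*Proof of Theorem 2(i).* **Subdivision.** Suppose that a feasible point exists. Fix its integer coordinates and the signs of the $g_i$, and apply (T1). This gives a feasible point with the same signs at which every non-zero $g_i$ lies in $[\rho^{-K},\rho^K)$, for a bound $K$ polynomial in $L$ and $D$. In particular, a strict inequality $g_i>0$ can be imposed as $g_i\ge\rho^{-K}$.

For each $i$, require either $g_i=0$ or $\rho^k\le g_i<\rho^{k+1}$ with $-K\le k<K$. Each non-empty set defined in this way is a union of faces of an arrangement of $O(mK)$ hyperplanes. There are therefore $O((mK)^n)$ such sets, and they can be listed in polynomial time. Their closures are cells.

For each cell $\mathcal Q$, we either find a point of $\mathcal P\cap\mathcal S\cap\mathcal M$ or show that $\mathcal Q$ contains none. If some $u_i$ vanishes on $\mathcal Q$, then $\mathcal Q\subseteq\mathcal S$, and (T2) applies to its projection on the integer coordinates. If no $u_i$ vanishes but some $v_j$ does, then $\mathcal Q$ misses $\mathcal S$. So assume that all factors are positive on $\mathcal Q$.

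**Branching.** If $n_0=0$ or $\mathcal Q\cap\mathcal S=\emptyset$, then (T1) settles the cell. Otherwise, Proposition 8 shows that there are vectors $c_s,c'_s$ and $n\times n$ matrices $A_s$, for $s=0,1$, with

$$\mathcal S\cap\mathcal Q\subseteq\bigcup_{s}\big(c_s+A_s[-1,1]^n\big),\qquad c'_s+N^{-1}A_s[-1,1]^n\subseteq\mathcal S\cap\mathcal Q^+. \tag{5}$$

Condition (5) is a formula of polynomial length and degree in a fixed number of variables. We compute a solution by (T1).

Apply (T2) to the projections of the two small sets on the integer coordinates. If either projection contains an integer point, that point lifts to a feasible point, and we stop.

Otherwise, by (T3), each large set has width at most $N\omega$ along some non-zero $d_s\in\mathbb Z^{n_0}$. The vectors with this width bound form a symmetric convex set. We find $d_s$ by applying (T2) to this set with the extra constraint that one coordinate is at least $1$, trying each coordinate. We may take $d_s$ primitive.

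The set $\mathcal Q\cap\mathcal S\cap\mathcal M$ now lies on at most $2(N\omega+1)$ hyperplanes $d_s\cdot z=k$ with $k\in\mathbb Z$. On each of them, a unimodular substitution removes one integer variable. A non-empty slice of $\mathcal Q$ is a cell of the slice of $\mathcal P$, so we can recurse without subdividing again.

The depth is at most $n$. The number of nodes per cell therefore depends only on $n$, and all encoding lengths stay polynomial. ∎

The value of $N$ need not be known. One can try $N=2,3,\dots$ and restart whenever (5) has no solution.

When $n_0=n$, bisection gives exact linear optimization. The ellipsoid method [15] then separates over the integer hull $\operatorname{conv}(\mathcal P\cap\mathcal S\cap\mathbb Z^n)$ in time polynomial in $L$ and $D$.

Now consider a basis of the Linear Programming (LP) relaxation of an SP of any size. The $n$ variables of one term, which range over a box $\mathcal B$, are $z=\tilde z+\sum_js_jr^j$ in terms of the non-basic variables $s\ge0$. Every intersection cut derived from the term has the form $\pi\cdot s\ge1$ with $\pi\ge0$, and is valid for the *corner relaxation*

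$$\Big\{s\ge0:\ \tilde z+\sum_js_jr^j\in\mathcal B\cap\mathcal S\cap\mathcal M\Big\}. \tag{6}$$

**Corollary 10.** *For fixed $n$, rational data and tame integer exponents, the validity of $\pi\cdot s\ge1$ for (6) can be decided in time polynomial in the input length and $D$. The number of rays is arbitrary.*

*Proof.* The polyhedron $(\tilde z,0)+\operatorname{cone}\{(r^j,\pi_j)\}$ lies in $\mathbb R^{n+1}$, so its inequalities can be computed in polynomial time. The cut is invalid exactly when this polyhedron contains a point $(z,t)$ with $z\in\mathcal B\cap\mathcal S\cap\mathcal M$ and $0\le t<1$. This is an instance of (1) with one strict inequality. ∎

Since $N$ does not depend on the exponents, they can also be given in binary. Write $f:=\log u^\beta-\log v^\gamma$.

**Proposition 11.** *Fix $n=n_0$. Let the exponents be tame rationals given in binary, and let the factors be positive on $\mathcal P$. For $0<\varepsilon<1$, in time polynomial in the input length and $\log(1/\varepsilon)$, one can find $z\in\mathcal P\cap\mathbb Z^n$ with $f(z)\le\varepsilon$ or show that (1) is infeasible. If $h+l$ is also fixed, (1) can be solved exactly in polynomial time.*

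*Proof.* On $\mathcal P\cap\mathbb Z^n$, the $g_i$ take integer values of size at most $2^{O(L)}$. So $K=O(L)$ suffices in the subdivision.

On $\mathcal Q^+$, each factor differs from its value at a fixed point of $\mathcal Q$ by a relative amount of at most $(N+1)/N^2\le3/4$. Truncating the logarithmic series gives a rational polynomial $\tilde f$ of polynomial size and degree with $|f-\tilde f|\le\varepsilon/4$ on $\mathcal Q^+$.

In (5), replace the first occurrence of $\mathcal S$ by $\{\tilde f\le\varepsilon/4\}$ and the second by $\{\tilde f\le3\varepsilon/4\}$. Discard $\mathcal Q$ if it misses the first set. Otherwise a solution exists by Proposition 8 applied to $\{f\le\varepsilon/2\}$, which is a signomial set after rescaling $v_1$. The branching loses no point with $f\le0$, and any point it finds has $f\le\varepsilon$.

For the last claim we use [16]. A non-zero rational combination of a fixed number of logarithms of positive rationals has absolute value at least $2^{-\ell^{O(1)}}$, where $\ell$ is its encoding length. For $\varepsilon$ below this bound, $f(z)\le\varepsilon$ implies $f(z)\le0$ on $\mathcal P\cap\mathbb Z^n$. ∎

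*Proof of Theorem 3(i).* With $K=O(L)$ there are $O(L^{2n})$ cells, and they cover $\mathcal P\cap\mathbb Z^n$. A cell on which a factor vanishes either misses $\mathcal S$, or lies in $\mathcal S$ and so has no integer point.

In the other cells, follow the branching above, using only the existence statements of Proposition 8 and (T3). At each node that meets $\mathcal S$, both parallelepipeds are intersections of at most $2n$ half-spaces. Hence $\mathcal Q\setminus(\Pi_0\cup\Pi_1)$ is a union of at most $4n^2$ convex sets that miss $\mathcal S$. The remaining integer points pass to the children. By infeasibility, a node of dimension zero is a point outside $\mathcal S$.

So $O(L^{2n})$ convex sets disjoint from $\mathcal S$ cover $\mathcal P\cap\mathbb Z^n$, with a constant depending only on $n$. Replace each by the convex hull of its integer points. Since $\mathcal S$ is closed, a small closed neighborhood of this polytope is signomial-free. ∎

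## 4. Intersection Cuts for Wild Exponents

A wild inequality can act as a nonlinear equation. For example, take $x=(a,b,1+a,1-b)$ and $y=(1+a-b)/2$. Then $y=(x_1x_2+x_3x_4)/2$, so $y\le\sqrt{x_1x_2x_3x_4}$ holds only on the hyperbola $ab=(1+a)(1-b)$. The next lemma gives an approximate version of this for every wild pair.

**Lemma 12.** *Fix a rational wild pair and one of its factor positions. Given an integer $T\ge1$, one can compute in polynomial time rational affine factors in two variables $(\xi,\eta)$, of encoding length $O(\log 2T)$, such that the prescribed factor is $1$. On the box $|\xi|\le T$, $|\eta|\le T^2$, all factors are positive, and*

$$\xi^2=\eta\ \Rightarrow\ (\xi,\eta)\in\mathcal S,\qquad|\xi^2-\eta|\ge1\ \Rightarrow\ (\xi,\eta)\notin\mathcal S.$$

*Proof.* Scale the exponents so that $D=1$. Write $\mathbb E_\beta,\mathbb E_\gamma$ for weighted averages, and take products of vectors entrywise. Let $\gamma_0:=\min\gamma\le1/4$.

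Some set $I$ of indices satisfies

$$\gamma_0<\theta:=\sum_{i\in I}\beta_i<1-\gamma_0.$$

If $\max\beta>\gamma_0$, take one index of largest weight. Otherwise add indices until the sum first exceeds $\gamma_0$, at which point it is at most $2\gamma_0$.

Let $A\in\mathbb R^h$ equal $\sqrt{(1-\theta)/\theta}$ on $I$ and $-\sqrt{\theta/(1-\theta)}$ elsewhere. Its first three moments are $0$, $1$ and

$$s(\theta):=\frac{1-2\theta}{\sqrt{\theta(1-\theta)}},$$

and $A^2-s(\theta)A-1=0$. The function $s$ is strictly decreasing.

The set $\{B\in\mathbb R^l:\mathbb E_\gamma B=0,\ \mathbb E_\gamma B^2=1\}$ is a sphere of dimension $l-2\ge2$. On it, $\mathbb E_\gamma B^3$ takes the values $s(\gamma_0)>s(\theta)$ and $s(1-\gamma_0)<s(\theta)$. Only finitely many of its points have just two distinct entries, and removing them leaves a dense connected set. Hence some $B$ with at least three distinct entries has $\mathbb E_\gamma B^3=s(\theta)$.

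The vector $\psi:=B^2-s(\theta)B-1$ is non-zero and $\gamma$-orthogonal to $1$ and $B$. Put $\Lambda:=\mathbb E_\gamma\psi^2>0$. Since $l\ge4$, there is a vector $\chi$ that is $\gamma$-orthogonal to $1,B,\psi$ and has $\mathbb E_\gamma\chi^2=\Lambda$. All these conditions are semialgebraic over $\mathbb Q$, so the vectors can be chosen algebraic.

Put $a:=(A,B)$ and $b:=(0,\psi+\chi)$ in $\mathbb R^{h+l}$, and let $\mu:=\mathbb E_\gamma-\mathbb E_\beta$. Then $\mu$ vanishes on $1,a,a^2,a^3,b,ab$, and

$$\mu(a^4)=\mu\big((a^2-s(\theta)a-1)^2\big)=\Lambda,\qquad\mu(a^2b)=\Lambda,\qquad\mu(b^2)=2\Lambda.$$

These nine moments do not change when constants are subtracted from $a$ and $b$. We may thus assume that both vectors vanish in the prescribed position.

Take the entries of $1-\varepsilon\xi a+\varepsilon^2\eta b/2$ as factors. For small $\varepsilon T$ they are positive on the box, and expanding the logarithms gives

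$$f=\sum_{k\ge1}\frac1k\,\mu\Big(\big(\varepsilon\xi a-\tfrac12\varepsilon^2\eta b\big)^k\Big)=\frac\Lambda4\,\varepsilon^4(\xi^2-\eta)^2+O(\varepsilon^5T^5).$$

This remains true when the non-zero entries of $a,b$ are rounded to rationals within $\varepsilon^4$. Choose $\varepsilon=1/(CT^5)$, with a fixed integer $C$ so large that the error is at most $\Lambda\varepsilon^4/24$.

Finally, multiply a factor $v_j$ outside the prescribed position by $1+\nu\varepsilon^4$, where $\nu$ is a fixed rational close to $\Lambda/(8\gamma_j)$. This lowers $f$ by an amount between $\Lambda\varepsilon^4/12$ and $\Lambda\varepsilon^4/6$. Now $f<0$ if $\xi^2=\eta$, and $f>0$ if $|\xi^2-\eta|\ge1$. ∎

*Proof of Theorem 2(ii).* Membership in NP is clear. Given positive integers $r,m,T$, it is NP-complete to decide whether $\xi^2\equiv r\pmod m$ has a solution with $0<\xi<T$ [12]. Apply Lemma 12 with $\xi=z_1$ and $\eta=r+mz_2$, and let

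$$\mathcal P:=\{z:1\le z_1\le T-1,\ 0\le r+mz_2\le T^2\}.$$

An integer point of $\mathcal P$ lies in $\mathcal S$ exactly when $z_1^2=r+mz_2$. ∎

This $\mathcal P$ is a box. In (6), take $\mathcal B=\mathcal P$, its lower corner as apex, and the unit vectors as rays. Choose $\pi>0$ so small that $\pi\cdot s<1$ throughout the box. The cut is then valid exactly when the instance is infeasible. So the problem of Corollary 10 is coNP-hard for every rational wild pair.

*Proof of Theorem 3(ii).* For an integer $K\ge2$, let $\mathcal P=[0,K]\times[0,K^2]$. Apply Lemma 12 with $T=2K$, $\xi=2z_1$ and $\eta=4z_2-2$. The encoding length is $O(\log K)$. At integer points, $\xi^2-\eta=4(z_1^2-z_2)+2$ has absolute value at least $2$, so the instance is infeasible.

Consider the points $(k,k^2)\in\mathcal P$ with $k$ even. The quantity $\xi^2-\eta$ equals $2$ at each of them, and equals $2-(k-k')^2<0$ at the midpoint of two of them. The segment between any two therefore meets $\{\xi^2=\eta\}$, and hence $\mathcal S$. No signomial-free set contains two of these points in its interior, so a certificate needs at least $K/2$ sets. ∎

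## 5. Outer Approximation Cuts

We now drop the linear constraints and keep a box $\mathcal B\subset\mathbb R^n_{++}$ on the arguments of the term. Checking a cut amounts to minimizing

$$g(x):=\kappa x^\alpha+c\cdot x$$

over $\mathcal B\cap\mathcal M$. We may assume that the integer variables have integer bounds. A variable with $\alpha_j=0$ can be fixed at a bound, so we also assume that all $\alpha_j\neq0$. The next lemma shows that a bounded number of variable fixings removes the non-convexity or the integer variables.

**Lemma 13.** *There is a constant $K=K(\alpha)$ with the following property. Suppose that $n_0\ge1$, that $g$ is not convex on $\mathbb R^n_{++}$, and that a minimizer $x$ has no coordinate at a bound. Then some integer coordinate $x_i$ is within $K$ of $0$, or of a number $\alpha_ic_jb/(\alpha_jc_i)$, where $c_i\ne0$ and $b$ is a bound of some variable $x_j$.*

*Proof.* Implied constants depend only on $\alpha$. Let $x_i$ be the smallest integer coordinate, and put $\sigma:=1/x_i$. We may assume that $\sigma$ is as small as needed, since otherwise $x_i\le K$.

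For a continuous coordinate, $\partial_jg(x)=0$. For an integer coordinate, comparison with $x\pm e_j$ gives $|\partial_jg(x)|=O(|\kappa|x^\alpha/x_j^2)$. In both cases,

$$c_jx_j=-\kappa\alpha_jx^\alpha\,(1+O(\sigma)).$$

Hence $c_i\ne0$, and for all $j$,

$$\frac{\alpha_ic_j}{\alpha_jc_i}\,x_j=x_i\,(1+O(\sigma)). \tag{7}$$

In coordinates scaled by $x$, the Hessian of $g$ is $\kappa x^\alpha H$, where $H:=\alpha\alpha^\top-\operatorname{diag}(\alpha)$. By non-convexity, some vector $e$ with $\|e\|_\infty=1$ has $\kappa\,e^\top He<0$. It can be chosen to depend only on $\alpha$ and the sign of $\kappa$.

For a large constant $R$, let $d_j$ be $R\sigma x_je_j$, rounded to the nearest integer if $x_j$ is an integer variable. Then $\delta_j:=d_j/x_j$ is within $\sigma$ of $R\sigma e_j$. Choosing first $R$ large and then $\sigma$ small, we obtain

$$g(x+d)+g(x-d)-2g(x)=\kappa x^\alpha\big(\delta^\top H\delta+O(|\delta|^4)\big)<0.$$

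So $x+d$ and $x-d$ do not both lie in $\mathcal B$. Some bound $b$ of some $x_j$ therefore satisfies $b=x_j(1+O(R\sigma))$. By (7), $\alpha_ic_jb/(\alpha_jc_i)=x_i+O(R)$. ∎

*Proof of Theorem 4.* Write the inequality as $g\ge c_0$. While $g$ is non-convex in the free variables and one of them is integer, branch as follows. Each child fixes one variable at a bound, or fixes one integer variable at a value in its range allowed by Lemma 13. Some child retains a minimizer.

On a child, $g$ has the same form up to a constant, with a subvector of $\alpha$ and a new coefficient $\kappa$ of the same sign. The branching values are rational and do not involve $\kappa$. Convexity depends only on the subvector and that sign. The depth is at most $n$, so the size of the tree depends only on $\alpha$.

At each leaf we test for a mixed-integer point with $g<c_0$. If no integer variable is free, we use (T1). Otherwise $g$ is convex on the leaf, and we apply (T2) to the projection of its sublevel set on the integer coordinates. ∎
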